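# On the stable existence of extreme points of closed convex sets in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a nonempty closed convex subset $C$ of a reflexive Banach space is well-positioned if and only if all its sufficiently small uniform perturbations have an extreme point. We also determine, in the same setting, when $C$ can be perturbed so that every point is the midpoint of arbitrarily long segments of the set. This is possible exactly when $C$ and $-C$ do not move apart at infinity. As applications, we obtain approximation theorems for convex functions whose domain has empty interior, and for continuous incomplete norms, on reflexive spaces.

## 1. INTRODUCTION AND NOTATIONS

By the Krein–Milman theorem, every nonempty bounded closed convex subset of a reflexive Banach space has an extreme point. An unbounded closed convex set can have one only if it contains no lines. Klee [7] proved that this condition is sufficient for locally compact sets. In general it is not, as the classical example $\{x\in L^2(0,1): x\ge 0,\ \int x=1\}$ shows.

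Local compactness plays a similar role in Dieudonné's theorem on the closedness of $C_1-C_2$. Adly, Ernst and Théra [2, Theorem 2.1] found its exact substitute there, for sets without lines in a reflexive space. It is the property of being *well-positioned*, introduced in [1]: for some $x_0\in X$ and $g\in X^*$,

$$\langle g,x-x_0\rangle\ge |x-x_0|\qquad\forall x\in C. \tag{1.1}$$

They also studied two sets without lines whose difference is closed and proper. They showed [2, Section 3] that closedness survives all small uniform perturbations exactly when

$$\lim_{r\to\infty}\mathrm d(C_1\setminus r\mathbb B_X,\ C_2\setminus r\mathbb B_X)=\infty. \tag{1.2}$$

We ask the corresponding question about extreme points: for which sets does their existence survive small uniform perturbations? A set that is not well-positioned can have many extreme points. For instance, every boundary point of the unbounded ellipsoid $\{x\in\ell^2:\sum x_n^2/n^2\le1\}$ is extreme. Our first result (Theorem 2.1) shows that they can always be removed, all at once:

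*in a reflexive Banach space, every closed convex set that is not well-positioned is a uniform limit of closed convex sets without extreme points.*

No separability is assumed. When the set contains no lines, the perturbations without extreme points form a set of the first category (Proposition 2.1), so they are not the typical ones.

The second result (Theorem 3.1) gives condition (1.2) a meaning of the same kind. If the pair $C,-C$ satisfies (1.2), then in every perturbation of $C$ the segments with a given midpoint have bounded length. Otherwise, an arbitrarily small perturbation makes *every* point the midpoint of arbitrarily long segments. The positive cone of $\ell^2$ satisfies this condition without being well-positioned, so the two theorems describe different classes.

Earlier work on well-positioned sets [1, 2, 9] concerns their barrier cones, their asymptotic directions and the closedness of differences. Uniform approximation of unbounded convex sets has been studied for polyhedral approximants [3] and for sums of a compact set and a cone [5]. To our knowledge, the results above are new. One device in the construction is borrowed. We enlarge successive pieces of a set by amounts decreasing to zero, as is done in polyhedral approximation (see [4]).

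Section 4 contains the construction on which both theorems rest, and Section 5 gives applications.

Throughout, $X$ is a real reflexive Banach space with norm $|\cdot|$, closed unit ball $\mathbb B_X$ and dual $(X^*,|\cdot|_*)$. Closed convex sets are assumed nonempty, and the distance to the empty set is $+\infty$. For a closed convex set $C$:

i) $\sigma_C$ is its support functional and $\mathcal B(C)=\{f:\sigma_C(f)<\infty\}$ is its barrier cone;

ii) $C^\infty$ is its recession cone, and $C$ is *linearly bounded* if $C^\infty=\{0\}$;

iii) an *$\varepsilon$-perturbation* of $C$ is a closed convex set $C'$ with $C'\subseteq C+\varepsilon\mathbb B_X$ and $C\subseteq C'+\varepsilon\mathbb B_X$;

iv) $\mathcal U(C)$ is the set of all $\varepsilon$-perturbations of $C$, for all $\varepsilon>0$. It is complete for the Hausdorff distance, and its members have the same barrier and recession cones as $C$;

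v) for $y\in C$, we put $\rho_C(y)=\sup\{|v|: y+v\in C,\ y-v\in C\}$. Thus $y$ is extreme if and only if $\rho_C(y)=0$.

Weak convergence is denoted by $\rightharpoonup$. By reflexivity, the sets $C+\varepsilon\mathbb B_X$ are closed.

## 2. WELL-POSITIONED SETS AND EXTREME POINTS

**Theorem 2.1.** *Let $C$ be a closed convex subset of a reflexive Banach space $X$. The following statements are equivalent:*

i) *$C$ is well-positioned;*

ii) *every member of $\mathcal U(C)$ has an extreme point;*

iii) *for some $\varepsilon>0$, every $\varepsilon$-perturbation of $C$ has an extreme point;*

iv) *every closed convex subset of $C$ has an extreme point.*

*If they fail, then for every $\varepsilon>0$ there is a closed convex set $C_\varepsilon$ without extreme points such that*

$$C\subseteq C_\varepsilon\subseteq C+\varepsilon\mathbb B_X. \tag{2.1}$$

We shall use the following known result.

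**Theorem 2.2** ([2, Theorem 4.2]). *Let $C$ be a closed convex subset of a reflexive Banach space. If $C$ contains no lines and is not well-positioned, then $C\cap L$ is unbounded and linearly bounded for some closed linear manifold $L$.*

*Proof of Theorem 2.1:* i) $\Longrightarrow$ ii) and iv). Let $C'\subseteq C+\varepsilon\mathbb B_X$ be closed and convex. By (1.1),

$$\langle g,x-x_0\rangle\ge|x-x_0|-\varepsilon(1+|g|_*)\qquad\forall x\in C'.$$

Hence the minimizers of $g$ on $C'$ form a nonempty weakly compact face of $C'$. This face has an extreme point, which is extreme in $C'$.

The implication ii) $\Longrightarrow$ iii) is clear.

iii) $\Longrightarrow$ i) and iv) $\Longrightarrow$ i). Suppose that $C$ is not well-positioned. If $C$ contains a line, it has no extreme point, and we take $C_\varepsilon=C$. Otherwise, let $S=C\cap L$ be given by Theorem 2.2. After a translation, $0\in S$. Parts a) and c) of Proposition 4.1 (Section 4) provide $C_\varepsilon$ and show that iii) and iv) fail. $\square$

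Category arguments for the extremal structure of convex bodies go back to Klee [8]. Here they give the opposite of the behaviour found above. The next proof uses the operation of adjoining an exterior point, as in [2, Section 3].

**Proposition 2.1.** *Let $C\subseteq X$ be a closed convex set that contains no lines and is not well-positioned. The members of $\mathcal U(C)$ without extreme points form a dense subset of the first category.*

*Proof of Proposition 2.1:* Statement ii) of Theorem 2.1 fails for every member of $\mathcal U(C)$, and density follows.

For the second assertion, it suffices to give the second player of the Banach–Mazur game in $\mathcal U(C)$ a strategy whose outcome has an extreme point [6, Theorem 8.33].

Let $U_n$ be the $n$-th open set played by the first player. Choose $C_n\in U_n$ and $y_n\notin C_n$, with $\delta_n=\mathrm d(y_n,C_n)$ so small that $C_n'=\overline{\mathrm{co}}(C_n\cup\{y_n\})\in U_n$. Reply with an open ball of centre $C_n'$ whose closure lies in $U_n$. Take its radius $\varepsilon_n\le\delta_n/n$, and also $\varepsilon_n\le\varepsilon_{n-1}/2$ if $n>1$.

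For $n>1$ we can require $|y_n-y_{n-1}|\le2\varepsilon_{n-1}$. Indeed, $y_{n-1}$ maximizes a functional of norm one on $C'_{n-1}$. Thus $y_{n-1}+2\varepsilon_{n-1}\mathbb B_X$ meets both $C_n$ and its complement.

The outcome is $C'=\lim C_n'$. It contains $y=\lim y_n$, and $|y-y_n|\le4\varepsilon_n$. If $y\pm v\in C'$, there are $t_n^\pm\in[0,1]$ and $c_n^\pm\in C_n$ with

$$|\pm v-t_n^\pm(c_n^\pm-y_n)|\le6\varepsilon_n.$$

Adding these relations and using the convexity of $C_n$ gives $(t_n^++t_n^-)\delta_n\le12\varepsilon_n$. Hence $t_n^\pm\to0$ and $t_n^\pm c_n^\pm\to\pm v$. The points $c_n^\pm$ stay at bounded distance from $C$, so $\pm v\in C^\infty$. Therefore $v=0$, and $y$ is extreme. $\square$

## 3. ANALYSIS OF LONG SEGMENTS UNDER UNIFORM PERTURBATIONS

The equality $\rho_C(y)=\infty$ means that $C\cap(2y-C)$ is unbounded. Equivalently, the element $2y$ of the algebraic difference $C-(-C)$ has an unbounded set of representations.

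**Theorem 3.1.** *Let $C$ be a closed convex subset of a reflexive Banach space $X$. The following statements are equivalent:*

i) *the pair $C,-C$ satisfies (1.2);*

ii) *$\rho_{C'}(y)<\infty$ for every $C'\in\mathcal U(C)$ and every $y\in C'$;*

iii) *for some $\varepsilon>0$, every $\varepsilon$-perturbation $C'$ of $C$ has at least one point $y$ with $\rho_{C'}(y)<\infty$.*

*Proof of Theorem 3.1:* The distance in (1.2) is nondecreasing in $r$. So i) fails exactly when there are $d>0$ and $a_n,b_n\in C$ with

$$|a_n|\to\infty,\qquad |a_n+b_n|\le d. \tag{3.1}$$

i) $\Longrightarrow$ ii). Suppose that $y\pm v_n\in C'$ and $|v_n|\to\infty$. Points $a_n,b_n\in C$ at bounded distance from $y+v_n$ and $y-v_n$ then satisfy (3.1).

The implication ii) $\Longrightarrow$ iii) is clear.

iii) $\Longrightarrow$ i). Assume (3.1) and let $\varepsilon>0$. After a translation, which only changes $d$, we have $0\in C$. If $C$ contains a line, then $\rho_C\equiv\infty$ and iii) fails.

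Otherwise $\widetilde C=C+\varepsilon\mathbb B_X$ contains no lines. For $\tau=\varepsilon/(d+\varepsilon)$,

$$\tau a_n\in C,\qquad -\tau a_n=\tau b_n-\tau(a_n+b_n)\in\widetilde C.$$

Thus $S=\widetilde C\cap(-\widetilde C)$ is symmetric and unbounded. It is linearly bounded because it contains no lines. Proposition 4.1 b), applied to $\widetilde C$ and $S$, gives a $2\varepsilon$-perturbation of $C$ on which $\rho\equiv\infty$. Since $\varepsilon$ is arbitrary, iii) fails. $\square$

## 4. PROOF OF THE TECHNICAL RESULTS

**Proposition 4.1.** *Let $C\subseteq X$ be closed, convex and without lines. Let $S\subseteq C$ be closed, convex, unbounded and linearly bounded, with $0\in S$.*

a) *For every $\varepsilon>0$, some closed convex set $C_\varepsilon$ without extreme points satisfies (2.1).*

b) *If $S=-S$, one can have $\rho_{C_\varepsilon}\equiv\infty$. If in addition $C=-C$, this $C_\varepsilon$ can be taken symmetric.*

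c) *$C$ has a closed convex subset without extreme points.*

*General idea of the construction.* The set $S$ contains polytopes $E_m$ that nearly contain $0$, although their vertices are very far from it. A sum of vertices, one from each $E_m$, diverges, and this gives c).

Adding all the $E_m$ to $C$ does not prove a). The sum may be at infinite distance from $C$. It also need not be closed, and we would have no control over the points of its closure. We therefore add $E_m$ only to a bounded piece of the set, together with a small ball. The balls force every boundary point to be represented by these bounded pieces. A preliminary perturbation prevents part of the representation from escaping along recession directions.

*Proof of Proposition 4.1:* We may assume $\varepsilon\le1$, and it suffices to obtain (2.1) with $5\varepsilon$ in place of $\varepsilon$.

• *Choice of vectors and functionals.*

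Choose unit vectors $u_k$ with $ku_k\in S$. Every weak cluster point of $(u_k)$ belongs to $S^\infty$, so $u_k\rightharpoonup0$.

A vector annihilated by $\mathcal B(C)$ spans a subspace contained in $C$, and is therefore zero. By reflexivity, $\mathcal B(C)-\mathcal B(C)$ is dense in $X^*$. We can thus choose $f_n\in\mathcal B(C)$ such that the functionals $g_k=f_{2k}-f_{2k-1}$ satisfy

$$|g_k|_*\le1,\qquad\langle g_k,u_k\rangle\ge\tfrac12. \tag{4.1}$$

Take $c_n>0$ with $\sum c_n(|f_n|_*+\sigma_C(f_n))\le1$, and put $h=\sum c_nf_n$. Then

$$|h|_*\le1,\qquad\sigma_C(h)\le1,\qquad h-c_nf_n\in\mathcal B(C)\quad\forall n. \tag{4.2}$$

If $C=-C$, then $\mathcal B(C)$ is a subspace. In that case we take $h=0$ instead, and (4.2) still holds.

• *The preliminary perturbation.*

The function $\gamma(t)=\log(1+e^t)$ is positive, convex, strictly increasing and $1$-Lipschitz, and $\gamma(1)<2$. Set

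$$\Psi(x)=\mathrm d(x,C)+\varepsilon\gamma(\langle h,x\rangle),\qquad D=\{x:\Psi(x)\le4\varepsilon\}.$$

The function $\Psi$ is convex and $2$-Lipschitz, and $\Psi\le2\varepsilon$ on $C$. Hence

$$C+\varepsilon\mathbb B_X\subseteq D\subseteq C+4\varepsilon\mathbb B_X. \tag{4.3}$$

• *The polytopes.*

For $m\ge1$, put

$$M_m=10^m,\qquad R_m=10^{m^2},\qquad\kappa_m=\gamma(-R_m)-\gamma(-R_m-1)\in(0,1).$$

Choose $\lambda_m>0$ decreasing so fast that the numbers $\eta_m=\sum_{i\ge m}\lambda_i$ satisfy

$$\eta_mR_m<\frac{\varepsilon\kappa_m}{6}\quad\forall m,\qquad\frac{\eta_{m+1}}{\lambda_m}\to0. \tag{4.4}$$

In particular, $\eta_1<1/2$. We choose finite sets $I_m\subset\mathbb N^*$ inductively so that $E_m=\mathrm{co}\{M_mu_k:k\in I_m\}$ satisfies

$$E_m\subseteq\lambda_mC,\qquad\mathrm d(0,E_m)\le\frac{\varepsilon\lambda_m}{2}, \tag{4.5}$$

$$|\langle g_k,x\rangle|\le\lambda_m\qquad\forall x\in E_m,\ \forall k\in I_1\cup\dots\cup I_{m-1}. \tag{4.6}$$

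The inclusion in (4.5) and the bound (4.6) hold as soon as all indices in $I_m$ are large. Mazur's theorem, applied to a tail of $(u_k)$, then gives the distance condition.

When $S=-S$, we take instead a single large index, $I_m=\{k\}$, and $E_m=[-M_mu_k,M_mu_k]$. Relations (4.5) and (4.6) again hold.

**Lemma 4.1.** *Let $x\in E_m$ satisfy $|\langle g_k,x\rangle|\le M_m/4$ for all $k\in I_m$. Then $x\pm v\in E_m$ for some $v\ne0$. If $S=-S$, one can take $|v|=M_m/2$.*

*Proof of Lemma 4.1:* By (4.1), $x$ is not a vertex of $E_m$. In the symmetric case, $x=tM_mu_k$ with $|t|\le1/2$, and we take $v=M_mu_k/2$. $\square$

• *Construction of $C_\varepsilon$.*

Put $D_m=D\cap R_m\mathbb B_X$ and $F_m=E_m+\varepsilon\lambda_m\mathbb B_X$. These sets are convex and weakly compact. By (4.3) and (4.5),

$$\frac{\varepsilon\lambda_m}{2}\mathbb B_X\subseteq F_m\subseteq\lambda_mD,\qquad F_m\subseteq(M_m+1)\mathbb B_X. \tag{4.7}$$

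Define

$$K_m=\mathrm{co}\bigcup_{j\le m}(D_j+F_j+\dots+F_m),\qquad C_\varepsilon=\overline{\bigcup_mK_m}.$$

The sets $K_m$ increase, so $C_\varepsilon$ is closed and convex. It contains $D$, and it is symmetric when $C$ and $S$ are. Moreover,

$$D_j+F_j+\dots+F_m\subseteq D_j+\eta_jD\subseteq D+\eta_jR_j\mathbb B_X\subseteq D+\varepsilon\mathbb B_X.$$

Hence $C\subseteq C_\varepsilon\subseteq C+5\varepsilon\mathbb B_X$.

For nonnegative weights $\alpha_j$, write $A_j=\alpha_1+\dots+\alpha_j$. The elements of $K_m$ are exactly the sums

$$\sum_{j\le m}\alpha_j(b_j+e_j+\dots+e_m)=\sum_{j\le m}(\alpha_jb_j+A_je_j), \tag{4.8}$$

where $A_m=1$, $b_j\in D_j$ and $e_j\in F_j$.

• *Representation of the points of $C_\varepsilon$.*

**Lemma 4.2.** *For every $y\in C_\varepsilon$ there are $\alpha_j\ge0$ with $\sum\alpha_j\le1$, and points $b_j\in D_j$, $e_j\in F_j$, such that*

$$p_m=\sum_{j\le m}(\alpha_jb_j+A_je_j),\qquad r_m=y-p_m,\qquad\theta_m=1-A_m+\eta_{m+1}$$

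*satisfy, for all $m$,*

$$p_m\in A_mK_m,\qquad r_m\in\theta_mD,\qquad A_mK_m+r_m\subseteq C_\varepsilon. \tag{4.9}$$

*Proof of Lemma 4.2:* Let $y^n\to y$ with $y^n\in\bigcup_lK_l$. Write $y^n$ in the form (4.8), and extend its data $\alpha_j^n,b_j^n,e_j^n$ by zeros. Along a diagonal subsequence, $\alpha_j^n\to\alpha_j$, $b_j^n\rightharpoonup b_j$ and $e_j^n\rightharpoonup e_j$ for every $j$. The first relation follows from (4.8).

By (4.7),

$$r_m^n:=\sum_{j>m}(\alpha_j^nb_j^n+A_j^ne_j^n)\in(1-A_m^n+\eta_{m+1})D.$$

We have $r_m^n\rightharpoonup r_m$ and $\theta_m>0$, and $D$ is weakly closed. This gives the second relation.

Finally, let $x\in K_m$. Multiply the weights of $x$ by $A_m^n$, and keep the data of $y^n$ for the indices $j>m$. By (4.8), $A_m^nx+r_m^n\in\bigcup_lK_l$. Passing to the weak limit gives the third relation. $\square$

The key point is that, on the boundary, the remainder $r_m$ disappears in the following sense.

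**Lemma 4.3.** *If $y$ is a boundary point of $C_\varepsilon$, then $A_m\to1$, and $\langle g_k,r_m\rangle\to0$ as $m\to\infty$ for every $k$.*

*Proof of Lemma 4.3:* Since $0$ is interior to $C_\varepsilon$, there is $f\in X^*$ with $|f|_*=1$ and

$$s:=\langle f,y\rangle=\sigma_{C_\varepsilon}(f)>0.$$

*Step 1: the weights.* Suppose that $1-A_m\ge w>0$ for all $m$. Consider

$$z_m=\alpha_mb_m+r_m=y-p_{m-1}-A_me_m.$$

By (4.9), $z_m\in(1-A_{m-1}+\eta_{m+1})D$. Also,

$$|z_m|\le|y|+R_{m-1}+\sum_{i\le m}(M_i+1)=o(R_m).$$

For large $m$, the point $b=z_m/(1-A_{m-1}+\eta_{m+1})$ therefore belongs to $D_m$. For every $e\in F_m$, formula (4.8) shows that $K_m$ contains

$$p_{m-1}+(1-A_{m-1})b+\big(A_me_m+(1-A_m)e\big)=y-\eta_{m+1}b+(1-A_m)e.$$

Applying $f$ gives $(1-A_m)\langle f,e\rangle\le\eta_{m+1}\langle f,b\rangle\le\eta_{m+1}s$. We take the supremum over $e$ and use (4.7):

$$\frac{w\varepsilon\lambda_m}{2}\le\eta_{m+1}s.$$

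This contradicts (4.4). Hence $A_m\to1$ and $\theta_m\to0$.

*Step 2: two estimates for $f$.* Fix $j$ with $\alpha_j>0$. For $m\ge j$, put $q_m=b_j+e_j+\dots+e_m\in K_m$. By (4.8),

$$p_m\in\alpha_jq_m+(A_m-\alpha_j)K_m. \tag{4.10}$$

Since $q_m\in b_j+\eta_jD$, it follows that

$$s=\langle f,p_m+r_m\rangle\le\alpha_j\big(\langle f,b_j\rangle+\eta_js\big)+(A_m-\alpha_j)s+\theta_ms.$$

Letting $m\to\infty$ yields $(1-\eta_j)s\le\langle f,b_j\rangle\le R_j$. By (4.4),

$$s-\langle f,b_j\rangle\le\eta_js\le2\eta_jR_j<\frac{\varepsilon\kappa_j}{3}. \tag{4.11}$$

On the other hand, $p_m\in A_mK_m$ implies

$$\langle f,r_m\rangle\ge s-A_ms\ge0. \tag{4.12}$$

*Step 3: $\liminf_m\langle h,r_m\rangle\ge0$.* Otherwise, for some $t>0$, we have $\langle h,tr_m\rangle\le-1$ for infinitely many $m$. For these indices put $x_m=b_j+tr_m$.

Let $c$ be a point of $C$ nearest to $b_j$. When $t\theta_m\le1$, convexity gives $c+t\theta_mC\subseteq C+t\theta_mc$. Together with (4.3) and (4.9), this implies

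$$\mathrm d(x_m,C)\le\mathrm d(b_j,C)+t\theta_m(|c|+4\varepsilon).$$

Since $\gamma$ is convex and increasing, and $\langle h,b_j\rangle\ge-R_j$, we also have

$$\gamma(\langle h,x_m\rangle)\le\gamma(\langle h,b_j\rangle-1)\le\gamma(\langle h,b_j\rangle)-\kappa_j.$$

For large $m$, therefore, $\Psi(x_m)\le4\varepsilon-2\varepsilon\kappa_j/3$. Hence $x_m+(\varepsilon\kappa_j/3)\mathbb B_X\subseteq D\subseteq C_\varepsilon$. By (4.12),

$$s\ge\langle f,x_m\rangle+\frac{\varepsilon\kappa_j}{3}\ge\langle f,b_j\rangle+\frac{\varepsilon\kappa_j}{3},$$

which contradicts (4.11).

*Step 4: conclusion.* Since $r_m\in\theta_mD$ and $\theta_m\to0$, we have $\limsup_m\langle\varphi,r_m\rangle\le0$ for every $\varphi\in\mathcal B(C)=\mathcal B(D)$. By (4.2), this applies to both $c_nf_n$ and $h-c_nf_n$. Their sum is $h$, so Step 3 forces $\langle f_n,r_m\rangle\to0$ for every $n$. Hence $\langle g_k,r_m\rangle\to0$ for every $k$. $\square$

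• *Proof of a) and b).*

An interior point $y$ of $C_\varepsilon$ is not extreme. It can be written $y=(1-\tau)y'$ with $y'\in C_\varepsilon$ and $0<\tau<1$. If $S=-S$, then $y\pm\tau ku_k\in C_\varepsilon$ for all $k$, so $\rho_{C_\varepsilon}(y)=\infty$.

Now let $y$ be a boundary point with $\rho:=\rho_{C_\varepsilon}(y)<\infty$. We must show that $\rho>0$, and reach a contradiction if $S=-S$. We keep the notation of Lemmas 4.2 and 4.3.

For $m\ge j$, set $\bar p_m=p_m/A_m$ and $\beta=\alpha_j/A_m$. By (4.10), $\bar p_m=\beta q_m+(1-\beta)x$ for some $x\in K_m$. Both points $\bar p_m\pm\beta(q_m-\bar p_m)$ lie in $K_m$, the second being $\beta^2q_m+(1-\beta^2)x$. By (4.9),

$$y\pm\alpha_j(q_m-\bar p_m)\in C_\varepsilon,$$

and so $|q_m-\bar p_m|\le\rho/\alpha_j$. Lemma 4.3 gives $\langle g_k,\bar p_m\rangle\to\langle g_k,y\rangle$. Consequently,

$$\limsup_{m\to\infty}|\langle g_k,e_j+\dots+e_m\rangle|\le N:=|y|+R_j+\frac{\rho}{\alpha_j}\qquad\forall k. \tag{4.13}$$

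Let $i\ge j$, and write $e_i=v_i+e_i'$ with $v_i\in E_i$ and $|e_i'|\le\varepsilon\lambda_i$. For $k\in I_i$, estimate the terms of (4.13) before $e_i$ by (4.7), and those after $e_i$ by (4.6). We obtain

$$|\langle g_k,v_i\rangle|\le N+\sum_{l<i}(M_l+1)+1+2\eta_{i+1}\le N+\frac{M_i}{9}+i+1.$$

For all large $i$, this is at most $M_i/4$. Lemma 4.1 then gives $v\ne0$ with $e_i\pm v\in F_i$. Thus $p_i\pm A_iv\in A_iK_i$, and by (4.9),

$$y\pm A_iv\in C_\varepsilon.$$

It follows that $\rho\ge\alpha_j|v|>0$, which proves a). If $S=-S$, we get $\rho\ge\alpha_jM_i/2$ for all large $i$. This contradicts $\rho<\infty$ and proves b).

• *Proof of c).*

By (4.5), choose $o_i\in E_i$ with $|o_i|\le\lambda_i$. Let $Q$ be the closure of the set of sums $\sum_iv_i$, where $v_i\in E_i$ for all $i$ and $v_i=o_i$ for large $i$. This set is convex. It lies in $C$ because $E_i\subseteq\lambda_iC$, $\sum\lambda_i<1$ and $0\in C$.

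Let $y=\lim_n\sum_iv_i^n\in Q$. Along a diagonal subsequence, $v_i^n\to v_i\in E_i$ for every $i$. Then $y-v_i+E_i\subseteq Q$. By (4.6),

$$|\langle g_k,v_i\rangle|\le|y|+\frac{M_i}{9}+1\qquad\forall k\in I_i.$$

For large $i$, Lemma 4.1 applies to $v_i$, so $y$ is not extreme in $Q$. $\square$

## 5. APPLICATION: SOLUTION SETS, SUBGRADIENTS AND NORMS

The proof of Theorem 2.1 shows that, on every perturbation of a well-positioned set, some linear functional has a nonempty bounded set of maximizers. No other closed convex set has this property, even for small perturbations and a functional depending on the perturbation.

**Theorem 5.1.** *Let $C$ be a closed convex subset of a reflexive Banach space, and suppose that $C$ is not well-positioned. For every $\varepsilon>0$, there is a closed convex set $C_\varepsilon$ satisfying (2.1) on which every $f\in X^*$ has an empty or unbounded set of maximizers.*

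*Proof of Theorem 5.1:* Take $C_\varepsilon$ from Theorem 2.1. A nonempty bounded set of maximizers would be a weakly compact face, and would contain an extreme point of $C_\varepsilon$. $\square$

A proper lower semicontinuous convex function has a nonempty bounded subdifferential at each interior point of its domain. When there is no interior point, a small perturbation destroys this property everywhere.

**Theorem 5.2.** *Let $\Phi$ be a proper lower semicontinuous convex function on a reflexive Banach space $X$, whose domain has empty interior. For every $\varepsilon>0$, there is a lower semicontinuous convex function $\Phi_\varepsilon$ such that, for all $x\in X$,*

$$\Phi(x)\le\Phi_\varepsilon(x)\le\Phi(x)+\varepsilon(1+|x|)$$

*and $\partial\Phi_\varepsilon(x)$ is empty or unbounded.*

*Proof of Theorem 5.2:* Let $C$ be the epigraph of the conjugate $\Phi^*$, in $X^*\times\mathbb R$ with the maximum norm. Then $\Phi(x)=\sigma_C(x,-1)$.

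If $C$ were well-positioned, (1.1) would show that $\mathcal B(C)$ has an interior point. Since $(0,1)\in C^\infty$, this point would be a positive multiple of some $(x,-1)$. The domain of $\Phi$ would then have an interior point. So Theorem 5.1 applies to $C$.

The resulting set $C_\varepsilon$ has the same recession cone as $C$. It is therefore the epigraph of a proper lower semicontinuous convex function. The conjugate of this function is $\Phi_\varepsilon(x)=\sigma_{C_\varepsilon}(x,-1)$, and (2.1) gives the required inequalities. The maximizers of $(x,-1)$ on $C_\varepsilon$ form the set

$$\{(f,\langle f,x\rangle-\Phi_\varepsilon(x)):f\in\partial\Phi_\varepsilon(x)\}.$$

This set is empty or unbounded, and hence so is $\partial\Phi_\varepsilon(x)$. $\square$

Finally, the symmetric form of the construction gives a criterion for completeness.

**Theorem 5.3.** *Let $\|\cdot\|$ be a continuous norm on a reflexive Banach space $X$. The following statements are equivalent:*

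i) *$(X,\|\cdot\|)$ is not complete;*

ii) *for every $\varepsilon>0$, there is a norm $\|\cdot\|_\varepsilon$ on $X$ such that $\|\cdot\|_\varepsilon\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_\varepsilon$ and whose closed unit ball has no extreme point.*

*Proof of Theorem 5.3:* Let $C=\{x:\|x\|\le1\}$. This set is closed, convex, symmetric and without lines, and it contains $c\mathbb B_X$ for some $c>0$. By the open mapping theorem, $\|\cdot\|$ is complete exactly when $C$ is bounded.

i) $\Longrightarrow$ ii). Apply Proposition 4.1 b) with $S=C$. It gives a symmetric closed convex set $C'$ without extreme points such that

$$C\subseteq C'\subseteq C+c\varepsilon\mathbb B_X\subseteq(1+\varepsilon)C.$$

The gauge of $C'$ is the required norm.

ii) $\Longrightarrow$ i). If $\|\cdot\|$ were complete, the unit ball of $\|\cdot\|_\varepsilon$ would be weakly compact and would have an extreme point. $\square$

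For example, Theorem 5.3 applies to the $L^2$ norm on $L^4(0,1)$, although this norm comes from an inner product.

Reflexivity enters the construction through the choice of $(u_k)$ and $(g_k)$, and through Lemma 4.2. We do not know whether Theorem 2.1 holds in every Banach space with the Radon–Nikodým property.
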